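\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cH}[1]{$\mathbf{H}_{#1})$}
\newcommand{\cC}[1]{$\mathbf{C}_{#1})$}
\newcommand{\cD}{$\mathbf{D})$}

\title{A short proof of the sharp oracle inequality for improved model selection in semimartingale regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the sharp oracle inequality of Pchelintsev, Pergamenshchikov and Povzun for selection among shrinkage estimates of a periodic signal, observed at discrete times in semimartingale noise. A self-contained proof of about one page is given. It compares the norms of the errors rather than their squares, so that shrinkage is handled by the triangle inequality and the noise by a single second moment bound. The leading constant is smaller than the original one and the remainder is explicit. An example shows that a restriction on the noise level, used tacitly in the original proof, cannot be omitted. The robust oracle inequality and the sharp asymptotic upper bound are derived as consequences.
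\end{abstract}

\section{Introduction}

\subsection{Problem and motivations}

This paper concerns the recovery of a $1$-periodic function $S$, square integrable on $[0,1]$, from the process
\begin{equation}\label{model}
\dd y_t=S(t)\,\dd t+\dd\xi_t,\qquad 0\le t\le n,
\end{equation}
recorded at the times $t_l=l/p$, $0\le l\le np$. The noise $\xi$ is a semimartingale whose law $Q$ is only known to lie in a family $\cQ_n$. With $\|\cdot\|$ the norm of $L_2[0,1]$, the risk and the robust risk of an estimate $\wh S$ are
\[
\cR_Q(\wh S,S)=\E_{Q,S}\|\wh S-S\|^2
\quad\mbox{and}\quad
\cR^*(\wh S,S)=\sup_{Q\in\cQ_n}\cR_Q(\wh S,S).
\]

Sharp oracle inequalities for selection among linear estimates in \eqref{model} are due to Konev and Pergamenshchikov \cite{KP09,KP15}, who built on \cite{GP}. In \cite{PPP17,PP18}, for continuous observations, the linear estimates were replaced by improved ones, based on the James--Stein type shrinkage of \cite{P13}. Discrete observations were treated by Pchelintsev, Pergamenshchikov and Povzun. Their main result \cite[Theorem 5.1]{PPP} concerns an estimate $S^*$ selected, with a penalty level $0<\rho<1/2$, from a finite family $(S^*_\gamma)_{\gamma\in\Gamma}$ of shrinkage estimates. It reads
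\begin{equation}\label{source}
\cR_Q(S^*,S)\le\frac{1+5\rho}{1-\rho}\min_{\gamma\in\Gamma}\cR_Q(S^*_\gamma,S)
+\frac{U_n\bigl(1+\nu_*\E_{Q,S}|\wh\sigma_n-\sigma_Q|\bigr)}{\rho n},
\end{equation}
where $U_n=o(n^\epsilon)$ for every $\epsilon>0$. Here $\wh\sigma_n$ estimates the noise level $\sigma_Q$, and $\nu_*$ is the largest sum of weights in $\Gamma$.

The shrinkage is nonlinear and varies with $\gamma$. This is singled out in \cite{PPP17} and \cite[Remark 5.2]{PPP} as the obstacle to using the linear theory. The proof in \cite[Section 8.2]{PPP} expands a difference of two squared errors and bounds it term by term. It needs three random maxima, separate estimates for the cross terms created by shrinkage, a lower bound on the distance between two shrinkage estimates, and a lemma on the penalty. We know of no simpler proof in the literature.

\subsection{Main contributions}

We prove \eqref{source} from two observations.

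First, shrinkage moves a linear estimate by a short vector \emph{orthogonal to its residual}. It therefore changes the selection criterion only by the squared length of that vector, and the norm of the error by at most its length. No cross term has to be estimated.

Second, one random variable controls both the error and the criterion of every linear estimate. This gives a pathwise inequality between the norms of the errors, which is squared once, in the last line.

The resulting proof is shorter even than the one for linear estimates in \cite[Section 3.1]{KP09}. It replaces $(1+5\rho)/(1-\rho)$ by $1+4\rho$, and it puts the minimum over $\gamma$ inside the expectation.

The second observation adapts classical ideas. Comparing both the loss and the criterion of Mallows \cite{Mal} with the deterministic risk goes back to Shibata \cite{Shi} and Li \cite{Li}. Non-asymptotic versions for independent Gaussian or sub-Gaussian noise are in Kneip \cite{Kn} and Cavalier et al.\ \cite{CGPT}. In particular, the expansions \eqref{expand} below are standard; see \cite{KPY}. Bounding a normalized maximum by a sum is a device used in \cite{KP09,PPP}. Oracle inequalities for the unsquared norm appear, in the Gaussian case, in Bellec and Zhang \cite{BZ}. What we add is the treatment of shrinkage and the arrangement of these tools into one short argument.

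One point in the statement of \eqref{source} needs correction. The hypotheses printed in \cite{PPP} allow $\sigma_Q$ to decay like a power of $n$, and then the assertion $U_n=o(n^\epsilon)$ can be false (Proposition \ref{counter}). Our inequality, with an explicit $U_n$, holds without any added hypothesis. The growth rate of $U_n$ follows under condition \cC4 below, on which the proof in \cite{PPP} also relies.

\subsection{Plan of the paper}

Section \ref{s:cond} lists the conditions on the noise and Section \ref{s:proc} describes the procedure. The results are stated in Section \ref{s:main} and proved in Section \ref{s:proofs}. The whole proof of the main theorem is in Section \ref{s:mainproof}. The appendix holds an elementary lemma used only for the subsequent results. Statement and formula numbers from \cite{PPP} refer to its arXiv version.

\section{Main conditions}\label{s:cond}

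We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product in $\R^p$. Products and powers of vectors are taken coordinatewise. A nonnegative sequence is called \emph{subpolynomial} if it is $o(n^\epsilon)$ for every $\epsilon>0$.

Throughout, the integrals $I_n(f)=\int_0^n f\,\dd\xi$ of nonrandom functions $f\in L_2[0,n]$ are assumed to satisfy
\begin{equation}\label{noise}
\E_Q I_n(f)=0
\quad\mbox{and}\quad
\E_Q I_n^2(f)\le\varkappa_Q\int_0^n f^2(t)\,\dd t .
\end{equation}
Fix $1$-periodic functions $\phi_1,\dots,\phi_p$ with $p^{-1}\sum_{l=1}^p\phi_i(t_l)\phi_j(t_l)=\mathbf 1_{\{i=j\}}$. Let $\psi_j$ be the step function equal to $\phi_j(t_l)$ on $(t_{l-1},t_l]$. The $\psi_j$ are orthonormal in $L_2[0,1]$. Put $\bar\theta_j=\int_0^1S\psi_j\,\dd t$ and $\bar S=\sum_j\bar\theta_j\psi_j$. The discrete data determine
\begin{equation}\label{seq}
\wh\theta_j=\frac1n\int_0^n\psi_j\,\dd y=\bar\theta_j+\frac{\eta_j}{\sqrt n},
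\qquad\mbox{where}\quad \eta_j=\frac{I_n(\psi_j)}{\sqrt n}.
\end{equation}
Each law $Q$ comes with a number $\sigma_Q>0$, its proxy variance, and we set
\[
L_1(Q)=\sum_{j=1}^p|\E_Q\eta_j^2-\sigma_Q|,
\qquad
L_2(Q)=\sup_{|x|\le1}\Var_Q\Bigl(\sum_{j=1}^px_j\eta_j^2\Bigr).
\]
The following conditions keep their names from \cite{PPP}. Suprema and infima are over $Q\in\cQ_n$.
\begin{itemize}
\item[\cH1] $\varkappa^*=\sup\varkappa_Q$ is subpolynomial.
\item[\cC1] $\sup L_1(Q)$ is subpolynomial.
\item[\cC2] $\sup L_2(Q)$ is subpolynomial.
\item[\cC3] $\varsigma^*=\sup\sigma_Q$ is subpolynomial, and $\varsigma_*=\inf\sigma_Q>0$ for each $n$.
\end{itemize}
We also name the condition left implicit there.
\begin{itemize}
\item[\cC4] $\sup\bigl(L_2(Q)/\sigma_Q\bigr)$ is subpolynomial.
\end{itemize}

\begin{remark}
Condition \cC4 follows from \cC2 whenever $1/\varsigma_*$ is subpolynomial. This covers a noise whose proxy variance does not depend on $n$. It also covers the Ornstein--Uhlenbeck--L\'evy family of \cite{PPP}, where such a lower bound is imposed in (2.7)--(2.8).
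\end{remark}

\section{Improved model selection}\label{s:proc}

We recall the procedure of \cite{PPP}. Let $\Gamma\subset[0,1]^p$ be a finite set of weight vectors. To each $\gamma\in\Gamma$ are attached a nonrandom threshold $c_n(\gamma)\ge0$ and an integer $0\le d(\gamma)\le p$ such that
\begin{equation}\label{ones}
\gamma_j=1\quad\mbox{for}\quad j\le d(\gamma).
\end{equation}
With $d=d(\gamma)$ and $|\wh\theta|_d^2=\sum_{j\le d}\wh\theta_j^2$, the shrunken coefficients are
\[
\theta^*_j=\theta_j^*(\gamma)=\Bigl(1-\frac{c_n(\gamma)}{|\wh\theta|_d}\mathbf 1_{\{j\le d\}}\Bigr)\wh\theta_j ,
\]
and $\theta^*=\wh\theta$ if $|\wh\theta|_d=0$. The linear and the improved estimates are
\[
\wh S_\gamma=\sum_{j=1}^p\gamma_j\wh\theta_j\psi_j
\quad\mbox{and}\quad
S^*_\gamma=\sum_{j=1}^p\gamma_j\theta^*_j\psi_j .
\]
Given an estimate $\wh\sigma_n$ of $\sigma_Q$, let $\gamma^*$ be a measurable minimizer over $\Gamma$ of
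\begin{equation}\label{J}
J(\gamma)=\sum_{j=1}^p\gamma_j^2(\theta_j^*)^2
-2\sum_{j=1}^p\gamma_j\Bigl(\theta_j^*\wh\theta_j-\frac{\wh\sigma_n}{n}\Bigr)
+\rho\,\frac{\wh\sigma_n|\gamma|^2}{n},
\end{equation}
and put $S^*=S^*_{\gamma^*}$. The size of the family is measured by
\[
\nu=\#\Gamma,\qquad
\nu_*=\max_{\gamma\in\Gamma}\sum_{j=1}^p\gamma_j,\qquad
c_n^*=n\max_{\gamma\in\Gamma}c_n^2(\gamma).
\]
\begin{itemize}
\item[\cH3] $\nu$ and $n^{-1/3}\nu_*$ are subpolynomial.
\item[\cH4] $c_n^*$ is subpolynomial.
\end{itemize}

\begin{remark}\label{H2}
A further condition \cH2 is imposed in \cite{PPP}. It requires $(\eta_j)_{j\le d}$ to be conditionally Gaussian, with a conditional covariance matrix $G$ satisfying $\operatorname{tr}G-\lambda_{\max}(G)\ge l_*$ for a constant $l_*>0$. The threshold used there is $c_n=l_*/\bigl(n(r_n+\sqrt{d\varkappa^*/n})\bigr)$, with $r_n>0$ subpolynomial. Our theorems need neither \cH2 nor this particular threshold.
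\end{remark}

\section{Main results}\label{s:main}

\subsection{Oracle inequalities}

The noise enters the main theorem through the number
\[
K_Q=\varkappa_Q+L_1(Q)+L_2(Q)/\sigma_Q .
\]

\begin{theorem}\label{main}
Let $n,p\ge1$, $K_Q<\infty$ and $0<\rho\le1/2$. For every $S$ and every estimate $\wh\sigma_n$,
\begin{equation}\label{oracle}
\cR_Q(S^*,S)\le(1+4\rho)\,\E_{Q,S}\min_{\gamma\in\Gamma}\|S^*_\gamma-S\|^2
+\frac{256}{\rho n}\bigl(\nu K_Q+c_n^*+\nu_*\E_{Q,S}|\wh\sigma_n-\sigma_Q|\bigr).
\end{equation}
In particular, \eqref{source} holds for all $Q\in\cQ_n$ with
\[
U_n=256\Bigl(1+c_n^*+\nu\sup_{Q\in\cQ_n}K_Q\Bigr),
\]
which is subpolynomial under \cH1, \cH3, \cH4, \cC1 and \cC4.
\end{theorem}

To pass to the robust risk we specify $\wh\sigma_n$. From now on $p$ is odd, so that the trigonometric basis
\begin{equation}\label{trig}
\phi_1=1,\qquad \phi_{2i}(t)=\sqrt2\cos(2\pi it),\qquad\phi_{2i+1}(t)=\sqrt2\sin(2\pi it),\qquad 1\le i<p/2,
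\end{equation}
is orthonormal on the grid. With the coefficients \eqref{seq} computed in this basis, put
\begin{equation}\label{sigmahat}
\wh\sigma_n=\frac np\sum_{\sqrt n<j\le p}\wh\theta_j^{\,2}.
\end{equation}
The upper limit of this sum is printed as $n$ in \cite[(4.12)]{PPP}, but it is $p$ in the computation of \cite[Section 8.3]{PPP}.

\begin{proposition}\label{variance}
Let $S$ be locally absolutely continuous on $\R$ with $\|\dot S\|<\infty$, and let $L_1$, $L_2$ refer to the basis \eqref{trig}. The estimate \eqref{sigmahat} satisfies
\[
\E_{Q,S}|\wh\sigma_n-\sigma_Q|\le
\frac{2\|\dot S\|^2+\varkappa_Q+L_1(Q)+\sqrt{pL_2(Q)}+\sigma_Q\sqrt n}{p}.
\]
\end{proposition}

The frequency condition of \cite{PPP} takes the following form.
\begin{itemize}
\item[\cD] $p\le n$, and $n^{5/6}/p$ is subpolynomial.
\end{itemize}
We obtain the robust inequality \cite[Theorem 5.3]{PPP}.

\begin{theorem}\label{robust}
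Assume \cH1, \cH3, \cH4, \cC1--\cC4 and \cD, with \cC1 and \cC2 valid for the basis \eqref{trig} as well. Use the estimate \eqref{sigmahat}. There is a subpolynomial sequence $U_n'$ such that, for all $0<\rho\le1/2$ and all $S$ as in Proposition \ref{variance},
\[
\cR^*(S^*,S)\le(1+4\rho)\min_{\gamma\in\Gamma}\cR^*(S^*_\gamma,S)+\frac{U_n'(1+\|\dot S\|^2)}{\rho n}.
\]
\end{theorem}

Condition \cC4 cannot be deleted from these statements.

\begin{proposition}\label{counter}
There are families $\cQ_n=\{Q_n\}$ and $\Gamma$ satisfying \cH1--\cH4, \cC1--\cC3 and \cD\ such that, for $S=0$, $\rho=1/4$ and the estimate \eqref{sigmahat}, inequality \eqref{source} forces $\liminf_{n}n^{-1/6}U_n>0$.
\end{proposition}

\begin{remark}
The last pathwise bound in \cite[Section 8.2]{PPP} yields, after taking expectations, a remainder containing $(1+c_n^*)\nu L_2(Q)/\sigma_Q$. The divisor $\sigma_Q$ is missing from the formula for $U_n$ that follows it. Thus that proof needs \cC4 too, and Theorem \ref{main} covers every case that it covers. In the linear result \cite[(2.19)]{KP09} the divisor is retained.
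\end{remark}

\subsection{Asymptotic efficiency}

For an integer $k\ge1$ and $r>0$, let $W_{k,r}$ consist of the $1$-periodic functions $S$ with $S^{(k-1)}$ locally absolutely continuous and $\sum_{i=0}^k\|S^{(i)}\|^2\le r$. Put $v_n=n/\varsigma^*$. Choose $k^*\to\infty$ with $k^*=o(\ln n)$, and $\varepsilon\to0$ with $1/\varepsilon$ subpolynomial. Following \cite{GP,PPP}, let $\Gamma$ consist of the Pinsker type weights
\begin{equation}\label{weights}
\gamma_j=\begin{cases}1,& j\le\omega/\ln(n+1),\\ \bigl(1-(j/\omega)^\beta\bigr)_+,&\mbox{otherwise,}\end{cases}
\qquad
\omega^{2\beta+1}=\frac{(\beta+1)(2\beta+1)}{\pi^{2\beta}\beta}\,i\varepsilon v_n,
\end{equation}
indexed by the integers $1\le\beta\le k^*$ and $1\le i\le\varepsilon^{-2}$. The next result is the upper bound of \cite[Section 5.2]{PPP}.

\begin{theorem}\label{efficient}
Under the conditions of Theorem \ref{robust}, use the basis \eqref{trig}, the weights \eqref{weights} and a level $\rho\to0$ with $1/\rho$ subpolynomial. Then, for all $k$ and $r$,
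\[
\limsup_{n\to\infty}v_n^{2k/(2k+1)}\sup_{S\in W_{k,r}}\cR^*(S^*,S)\le
l_k(r):=\bigl((2k+1)r\bigr)^{1/(2k+1)}\Bigl(\frac{k}{\pi(k+1)}\Bigr)^{2k/(2k+1)}.
\]
\end{theorem}

\begin{remark}
Let $\xi=\sqrt{\varsigma^*}\,w$ with $w$ a standard Brownian motion. By Pinsker's theorem \cite{Pin}, the minimax risk on $W_{k,r}$, given the whole path of $y$, is $(1+o(1))\,l_k(r)v_n^{-2k/(2k+1)}$. So $S^*$ is asymptotically efficient whenever $\cQ_n$ contains this law.
\end{remark}

\section{Proofs}\label{s:proofs}

We drop the indices $Q$ and $S$ from $\E$, $\sigma$, $\varkappa$, $L_1$, $L_2$, $K$, and rescale:
\[
\mu=\sqrt n\,\bar\theta,\qquad X=\sqrt n\,\wh\theta=\mu+\eta,\qquad h=n\|S-\bar S\|^2 .
\]

\subsection{Proof of Theorem \ref{main}}\label{s:mainproof}

We compare the error $e_\gamma=\sqrt n\,\|S^*_\gamma-S\|$ with the nonrandom number $s_\gamma\ge0$ defined by
\[
s_\gamma^2=h+|(1-\gamma)\mu|^2+\sigma|\gamma|^2+L_1 .
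\]

\medskip\noindent\emph{Step 1: shrinkage.}
The vector $u_\gamma=\sqrt n\,(\wh\theta-\theta^*(\gamma))$ satisfies $|u_\gamma|^2\le c_n^*$. By \eqref{ones} it vanishes wherever $\gamma_j\ne1$. Hence $\sqrt n\,\gamma\theta^*=\gamma X-u_\gamma$, and $u_\gamma$ is orthogonal to $(1-\gamma)X$. Completing the square in \eqref{J} gives
\begin{equation}\label{square}
nJ(\gamma)+|X|^2=|(1-\gamma)X|^2+|u_\gamma|^2+\wh\sigma_nq_\gamma,
\qquad q_\gamma=2\sum_j\gamma_j+\rho|\gamma|^2\in[0,3\nu_*].
\end{equation}

\medskip\noindent\emph{Step 2: noise.}
For nonrandom $a\in\R^p$ and $b\in[-1,1]^p$ put $Z(a,b)=2\langle a,\eta\rangle+\sum_jb_j(\eta_j^2-\sigma)$. Apply \eqref{noise} to $f=\sum_ja_j\psi_j$, and split the quadratic term into its centered part and its mean. Minkowski's inequality gives
\begin{equation}\label{moment}
\bigl(\E Z^2(a,b)\bigr)^{1/2}\le2\sqrt\varkappa\,|a|+\sqrt{L_2}\,|b|+L_1 .
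\end{equation}
The rescaled loss of $\wh S_\gamma$ and its shifted Mallows criterion are
\[
A_\gamma=n\|\wh S_\gamma-S\|^2=h+|\gamma X-\mu|^2,
\qquad
B_\gamma=h+|(1-\gamma)X|^2-|\eta|^2+2\sigma\sum_j\gamma_j .
\]
Substituting $X=\mu+\eta$, we find
\begin{equation}\label{expand}
A_\gamma-s_\gamma^2=Z\bigl(-\gamma(1-\gamma)\mu,\ \gamma^2\bigr)-L_1,
\qquad
B_\gamma-s_\gamma^2=Z\bigl((1-\gamma)^2\mu,\ \gamma^2-2\gamma\bigr)-L_1 .
\end{equation}
In both cases $|a|\le|(1-\gamma)\mu|$ and $|b_j|\le\min(1,2\gamma_j)$. By \eqref{moment} and the Cauchy--Schwarz inequality in $\R^3$, each difference has root mean square at most
\[
2\Bigl(\sqrt\varkappa\,|(1-\gamma)\mu|+\sqrt{L_2/\sigma}\,\sqrt\sigma\,|\gamma|+\sqrt{L_1}\sqrt{L_1}\Bigr)\le2\sqrt K\,s_\gamma .
\]
Let $M$ be the largest of the $2\nu$ ratios $|A_\gamma-s_\gamma^2|/s_\gamma$ and $|B_\gamma-s_\gamma^2|/s_\gamma$. (If $s_\gamma=0$, the numerators vanish and the ratios are read as $0$.) Bounding $M^2$ by the sum of the squared ratios, we get $\E M^2\le8\nu K$.

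\medskip\noindent\emph{Step 3: pathwise comparison.}
Put $\Delta=c_n^*+3\nu_*|\wh\sigma_n-\sigma|$ and $V=M+\sqrt\Delta$. The triangle inequality gives $|e_\gamma-\sqrt{A_\gamma}|\le|u_\gamma|\le\sqrt\Delta$. Also $|\sqrt{A_\gamma}-s_\gamma|\le|A_\gamma-s_\gamma^2|/s_\gamma\le M$. Therefore
\begin{equation}\label{close}
|e_\gamma-s_\gamma|\le V\quad\mbox{for all }\gamma\in\Gamma .
\end{equation}
By \eqref{square}, $nJ(\gamma)$ equals $B_\gamma+\rho\sigma|\gamma|^2+|u_\gamma|^2+(\wh\sigma_n-\sigma)q_\gamma$ plus a term free of $\gamma$. So $J(\gamma^*)\le J(\gamma)$ implies $B_{\gamma^*}\le B_\gamma+\rho s_\gamma^2+\Delta$. With $x=s_{\gamma^*}$ and $z=\sqrt{1+\rho}\,s_\gamma$, the definition of $M$ now yields
\[
x^2-Mx\le z^2+Mz+\Delta,\qquad\mbox{that is,}\qquad (x-z-M)(x+z)\le\Delta .
\]
The second factor is at least the first, so $x-z-M\le\sqrt\Delta$. In other words, $s_{\gamma^*}\le\sqrt{1+\rho}\,s_\gamma+V$ for every $\gamma$. Applying \eqref{close} on both sides gives
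\begin{equation}\label{pathwise}
e_{\gamma^*}\le\sqrt{1+\rho}\,\min_{\gamma\in\Gamma}e_\gamma+4V .
\end{equation}
Squaring, and using $\rho\le1/2$, we obtain
\[
e_{\gamma^*}^2\le(1+2\rho)(1+\rho)\min_\gamma e_\gamma^2+\Bigl(1+\frac1{2\rho}\Bigr)16V^2
\le(1+4\rho)\min_\gamma e_\gamma^2+\frac{32(M^2+\Delta)}{\rho}.
\]
Taking expectations and dividing by $n$ proves \eqref{oracle}. The assertion about \eqref{source} follows from $\E\min\le\min\E$ and $1+4\rho\le(1+5\rho)/(1-\rho)$. \qed

\subsection{Proof of Proposition \ref{variance}}

We use the decomposition of \cite{KP09,PPP}. Take $b_j=\mathbf 1_{\{j>\sqrt n\}}$ and $a=b\mu$. Then
\[
p(\wh\sigma_n-\sigma)=|a|^2+Z(a,b)-\sigma\Bigl(p-\sum_jb_j\Bigr),
\qquad 0\le p-\sum_jb_j\le\sqrt n .
\]
By \eqref{moment}, $\E|Z(a,b)|\le\varkappa+|a|^2+\sqrt{pL_2}+L_1$. Lemma \ref{triglemma} with $k=1$ gives $|a|^2\le\sum_{j\ge2}j^2\bar\theta_j^2\le\|\dot S\|^2$. Adding these bounds proves the claim. \qed

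\subsection{Proof of Theorem \ref{robust}}

Since $p\le n$, Proposition \ref{variance} gives
\[
\nu_*\E|\wh\sigma_n-\sigma|\le\frac{\nu_*}{n^{1/3}}\cdot\frac{n^{5/6}}{p}\cdot
\bigl(2+\varkappa+L_1+\sqrt{L_2}+\sigma\bigr)\cdot(1+\|\dot S\|^2),
\]
with $L_1$, $L_2$ taken in the basis \eqref{trig}. The first three factors are subpolynomial, uniformly in $Q$. Insert this bound in \eqref{oracle}, bound the expected minimum by $\min_\gamma\cR^*(S^*_\gamma,S)$, and take the supremum over $Q$. \qed

\subsection{Proof of Proposition \ref{counter}}

Let $n$ be large and let $p$ be the largest odd integer not exceeding $n$. (For odd $n$ the two readings of the upper limit in \eqref{sigmahat} then agree.) Use the basis \eqref{trig}, and put $m=\lfloor n^{1/3}\rfloor$ and $\sigma=m^{-1/2}$. Let $\tau$ equal $3$ with probability $1/4$ and $1/3$ otherwise, so that $\E\tau=1$ and $\E\tau^2=7/3$. Given $\tau$, let $\eta_1,\dots,\eta_p$ be independent centered Gaussian variables with variances
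\[
g_j=1\quad(j\le2),\qquad g_j=\sigma\tau\quad(3\le j\le m),\qquad g_j=\sigma\quad(j>m).
\]
Let $Q_n$ be the law of $\xi_t=n^{-1/2}\sum_j\eta_j\int_0^t\psi_j(s)\,\dd s$. This continuous process of finite variation is a square integrable semimartingale, and its noise coefficients in \eqref{seq} are the $\eta_j$.

The $\eta_j$ are uncorrelated with variances at most $1$, so Bessel's inequality gives \eqref{noise} with $\varkappa=1$. Clearly $L_1\le2$. Conditioning on $\tau$ shows that, for $|x|\le1$,
\[
\Var\Bigl(\sum_jx_j\eta_j^2\Bigr)=2\sum_jx_j^2\,\E g_j^2+\frac43\,\sigma^2\Bigl(\sum_{j=3}^mx_j\Bigr)^2\le\frac{14}3+\frac43,
\]
so $L_2\le6$. As $g_1=g_2=1$, condition \cH2 holds for all $2\le d\le p$ with $l_*=1$.

Let $\Gamma=\{\gamma',\gamma''\}$ consist of the indicators of $\{1,2\}$ and $\{1,\dots,m\}$. For both take $d=2$ and the threshold of Remark \ref{H2} with $r_n=1$. Then $\nu=2$, $\nu_*=m$ and $c_n^*\le1/n$, so all the listed conditions hold.

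We have $n\cR_{Q_n}(S^*_{\gamma'},0)\le2(2+c_n^*)$, and Proposition \ref{variance} gives $\E|\wh\sigma_n-\sigma|=O(n^{-1/2})$. Thus $n$ times the right side of \eqref{source} is $O(1+U_n)$.

On the other hand, $u_{\gamma'}=u_{\gamma''}$, so \eqref{square} gives
\[
n\bigl(J(\gamma'')-J(\gamma')\bigr)=\tfrac94(m-2)\,\wh\sigma_n-T,\qquad T=\sum_{j=3}^m\eta_j^2 .
\]
In probability, $\wh\sigma_n/\sigma\to1$ by the bound above, and $T/(\sigma m)-\tau\to0$ by the law of large numbers. Hence on the event $\{\tau=3\}$, outside a set of probability $o(1)$, the procedure selects $\gamma''$ and $n\|S^*\|^2\ge T\ge2\sqrt m$. It follows that $n\cR_{Q_n}(S^*,0)\ge(1/2-o(1))\,n^{1/6}$. \qed

\subsection{Proof of Theorem \ref{efficient}}

Each weight \eqref{weights} has $\gamma_j\ge1/2$ for $j\le\min(p,\omega/2)$. So \cH3 and \cD\ force $\omega\le n^{1/3+o(1)}$. Taking $\beta=1$ and the largest $i$ gives $v_n\le n^{1+o(1)}$, and with \cC3 we get $v_n=n^{1+o(1)}$. Any subpolynomial sequence divided by $n$ is therefore $o(v_n^{-2k/(2k+1)})$.

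By \eqref{expand}, $\E A_\gamma\le s_\gamma^2$, whence $n\cR_Q(S^*_\gamma,S)\le(s_\gamma+\sqrt{c_n^*})^2$. In view of Theorem \ref{robust}, it suffices to bound $s_\gamma^2/n$ for one $\gamma$, uniformly in $Q$ and $S\in W_{k,r}$. This is Pinsker's computation.

Take $\beta=k$ and $i=\lceil r/\varepsilon\rceil$, which are admissible for large $n$. Then $i\varepsilon\to r$, $\omega/\ln(n+1)\to\infty$ and $\omega=o(p)$. The nondecreasing numbers $\lambda_j$ of Lemma \ref{triglemma} thus satisfy $\lambda_j\ge(1-o(1))\,\pi\min(j,\omega)$ uniformly in $\omega/\ln(n+1)<j\le p$. For these $j$ we have $1-\gamma_j=(\min(j,\omega)/\omega)^k$, and for smaller $j$ we have $1-\gamma_j=0$. The lemma gives
\[
\frac{|(1-\gamma)\mu|^2}{n}\le\frac{(1+o(1))\,r}{(\pi\omega)^{2k}}=(1+o(1))\,\frac{\omega}{v_n}\,\frac{k}{(k+1)(2k+1)} .
\]
Moreover,
\[
\frac{\sigma|\gamma|^2}{n}\le\frac{\omega}{v_n}\Bigl(\frac1{\ln(n+1)}+\int_0^1(1-x^k)^2\,\dd x\Bigr)
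=(1+o(1))\,\frac{\omega}{v_n}\,\frac{2k^2}{(k+1)(2k+1)} .
\]
The remaining part $h+L_1\le nr/p^2+L_1$ is subpolynomial. Altogether,
\[
\frac{s_\gamma^2}{n}\le(1+o(1))\,\frac{k}{k+1}\,\frac{\omega}{v_n}=(1+o(1))\,l_k(r)\,v_n^{-2k/(2k+1)},
\]
as required. \qed

\appendix
\section{Appendix}

\subsection{Property of the trigonometric basis}

\begin{lemma}\label{triglemma}
Let $p$ be odd and $\lambda_j=2p\sin(\pi\lfloor j/2\rfloor/p)$ for $1\le j\le p$. These numbers are nondecreasing, and $\lambda_j\ge j$ for $j\ge2$. If $S$ is $1$-periodic, $S^{(k-1)}$ is locally absolutely continuous and $\|S^{(k)}\|<\infty$, then in the basis \eqref{trig}
\[
\sum_{j=1}^p\lambda_j^{2k}\,\bar\theta_j^2\le\|S^{(k)}\|^2
\quad\mbox{and}\quad
\|S-\bar S\|\le\|\dot S\|/p .
\]
\end{lemma}

\begin{proof}
On $[0,\pi/2]$ the sine increases and $\sin x\ge2x/\pi$. This gives the monotonicity, and $\lambda_j\ge4\lfloor j/2\rfloor\ge j$ for $j\ge2$.

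Put $\nabla f(t)=p\,(f(t+1/p)-f(t))$. This is an average of shifts of $\dot f$, so $\|\nabla^kS\|\le\|S^{(k)}\|$. The orthogonal projection $S\mapsto\bar S$ averages over each cell $(t_{l-1},t_l]$ and commutes with $\nabla$. Hence $\|\nabla^k\bar S\|\le\|S^{(k)}\|$. The shift by $1/p$ fixes $\psi_1$ and rotates the plane spanned by $\psi_{2i},\psi_{2i+1}$ through the angle $2\pi i/p$. So $\nabla$ maps this plane into itself and multiplies norms there by $\lambda_{2i}$. Therefore $\|\nabla^k\bar S\|^2=\sum_j\lambda_j^{2k}\bar\theta_j^2$, which proves the first inequality.

On each cell, $|S-\bar S|^2\le p^{-1}\int_{t_{l-1}}^{t_l}\dot S^2\,\dd t$. Integrating over the cell and summing over $l$ proves the second.
\end{proof}

\end{document}
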